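# Optimal Strategies and a Reflection Law for Quadratic Games on Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Quadratic Game of Abernethy, Bartlett, Rakhlin and Tewari, each loss has curvature $\sigma$ and a gradient of norm at most $G$ at the point played. The value is known when the player must stay near the leader. We ask how it depends on the domain when the player is unrestricted. On small balls we compute it exactly, for arbitrary sequences of parameters. On larger balls we find a reflection law: the radii $R$ and $2G/\sigma-R$ give the same value up to $O(T^{-1/2})$. For an arbitrary convex domain, the quantity that matters is the radius of its *core*, the set of its points within $2G/\sigma$ of all the others. This radius determines the value up to an additive $5G^2/\sigma$, in every dimension and at every horizon. When the core is empty the value is eventually negative, and we find its exact linear rate.

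## 1 Introduction

A learner who is given more options is also given more ways to have been wrong. Enlarging the decision set strengthens the comparator, so one expects regret to grow with the set.

To make this precise, suppose that on each of $T$ rounds a Player picks $x_t$ in a convex set $X$ and an Adversary answers with a loss $f_t$. The regret is

$$\sum_{t=1}^T f_t(x_t)-\min_{z\in X}\sum_{t=1}^T f_t(z),$$

and the *value* $V_T(X)$ is the regret under optimal play on both sides. For linear losses on a ball, Abernethy, Bartlett, Rakhlin and Tewari [1] showed that the value is proportional to the radius.

For quadratic losses they met an obstacle. Their Adversary's gradient is bounded only at $x_t$, which is all that the usual analysis of gradient descent uses. This ties the minimizer of $f_t$ to $x_t$, and a Player who jumps between distant points can make every fixed comparator look bad. They excluded such play by assumption, and obtained a harmonic sum in which the domain does not appear.

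We keep the domain and drop the assumption. A larger domain now helps both sides, and we ask which domains are hardest. The results are these.

- On a ball of radius $R\le \frac23 G/\sigma$ in dimension at least two, we give the exact value and optimal strategies. The parameters may change from round to round, and the curvatures may be zero or negative.
- For constant parameters, we find the value on every ball up to a vanishing error. It rises until $R=G/\sigma$, then *retraces the same curve backwards*, reaching zero at $R=2G/\sigma$.
- For any compact convex domain whose core has radius $\rho$, the value is
$$\frac{G^2}{2\sigma}\log\Big(1+\frac{\sigma^2\rho^2T}{G^2}\Big)$$
up to an additive $5G^2/\sigma$.
- The core is empty exactly when the circumradius $R$ of the domain exceeds $2G/\sigma$. The value is then $T(GR-\sigma R^2/2)+O(1/T)$.

## 2 Quadratic Games on a Domain

Throughout, $X\subset\mathbb R^n$ is nonempty, compact and convex, and $B_R$ is the Euclidean ball of radius $R$ about the origin. Both sides know $T$, the bounds $G_t>0$ and the curvatures $\sigma_t\in\mathbb R$. We write $\sigma_{1:t}=\sigma_1+\dots+\sigma_t$.

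**Definition 2.1.** *On round $t$ of the Quadratic Game, the Player chooses any $x_t\in X$. The Adversary sees $x_t$ and chooses*
$$f_t(z)=g_t\cdot(z-x_t)+\tfrac{\sigma_t}{2}\|z-x_t\|^2,\qquad \|g_t\|\le G_t .$$

The regret against $z$ after $t$ rounds is

$$Q_t(z)=\sum_{s\le t}\Big(g_s\cdot(x_s-z)-\tfrac{\sigma_s}{2}\|x_s-z\|^2\Big)=Q_t(0)+S_t\cdot z-\tfrac{\sigma_{1:t}}{2}\|z\|^2, \tag{1}$$

where $S_t=\sum_{s\le t}(\sigma_sx_s-g_s)$. The value is

$$V_T(X)=\inf_{x_1}\sup_{g_1}\cdots\inf_{x_T}\sup_{g_T}\ \max_{z\in X}Q_T(z).$$

When $\sigma_t\ge0$, the value is unchanged if the Adversary may use any $\sigma_t$-strongly convex loss with $\|\nabla f_t(x_t)\|\le G_t$ [1, Theorem 6.1].

The *unit game* has $G_t=\sigma_t=1$. By rescaling, the value with constant parameters $G,\sigma>0$ is $G^2/\sigma$ times the value of the unit game on $(\sigma/G)X$. Put

$$\chi(d)=d-d^2/2 .$$

We say that the Adversary *aims at* $z$ if it takes $g_t=G_t(x_t-z)/\|x_t-z\|$, or $g_t=0$ when $x_t=z$. In the unit game, round $t$ adds at most $\chi(\|x_t-z\|)$ to the regret against $z$, and aiming at $z$ gives equality.

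Our answers involve one function and one set.

**Definition 2.2.** *For $r>0$, let*
$$v_T(r)=\max_{\eta\in\mathbb R^T,\ \|\eta\|\le r}\ \sum_{t=1}^T\Big(G_t\eta_t-\tfrac{\sigma_{1:t}}2\eta_t^2\Big).$$

This is a trust-region problem. The facts we need about it are proved in the Appendix.

**Lemma 2.1.** *We have*
$$v_T(r)=\min_\lambda\Big\{\frac{\lambda r^2}{2}+\sum_{t=1}^T\frac{G_t^2}{2(\lambda+\sigma_{1:t})}\Big\}, \tag{2}$$
*where $\lambda\ge0$ and $\lambda+\sigma_{1:t}>0$ for $1\le t\le T$. If $\lambda$ attains the minimum, then $\eta_t=G_t/(\lambda+\sigma_{1:t})$ attains the maximum in Definition 2.2.*

*In the unit game, $\lambda r\le\sqrt T$ and $v_T(r)\le r\sqrt T$. The function $v_T$ is $\sqrt T$-Lipschitz, and*
$$\Psi(r\sqrt T)-\tfrac{r^2}{2}\le v_T(r)\le\Psi(r\sqrt T),\qquad \Psi(s)=\operatorname{arsinh}\tfrac s2+\tfrac s4\big(\sqrt{s^2+4}-s\big). \tag{3}$$

**Definition 2.3.** *In the unit game, let $\omega(z)=\max_{x\in X}\|x-z\|$. The core of $X$ is $C=\{z\in X:\omega(z)\le2\}$.*

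The center and radius of a compact convex set will mean those of its smallest enclosing ball. We use the standard fact that the center is a convex combination of at most $n+1$ points of the set lying on the boundary of that ball. In particular, the center belongs to the set. So the core, which is compact and convex, is nonempty exactly when $X$ has radius at most 2. For $R\le2$, the core of $B_R$ is the ball of radius $\min\{R,2-R\}$.

## 3 Previous Work

The upper bounds of order $\sqrt T$ and $\log T$ are due to Zinkevich [9] and Hazan et al. [4]. Bartlett, Hazan and Rakhlin [2] interpolated between them by adding regularization. Charikar, Pabbaraju and Tewari [3] determined the order of the minimax regret for Lipschitz losses with a prescribed sequence of cumulative curvatures.

We start from three results of [1].

- The linear game on $B_R$, $n\ge3$, has value $R(\sum_tG_t^2)^{1/2}$.
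- The Quadratic Game has value $\sum_tG_t^2/(2\sigma_{1:t})$ if the comparator is unconstrained and the Player must stay within $2G_t/\sigma_t$ of the leader. Follow the Leader is then optimal.
- Without that restriction, the value decreases at least linearly in $T$ once the diameter exceeds $4G/\sigma$.

The first two values are the extreme cases of (2). McMahan and Orabona [6] extended the orthogonal adversary behind the first to dimension two and to other radial benchmarks. Takimoto and Warmuth [8] solved a quadratic game in which the minimizers of the losses lie in a fixed ball, so that the Player cannot drag them around.

The closest work is that of Meunier and Hendrickx [7]. For constant parameters, they show that $v_T(D)$ is the best worst-case regret among *projected span methods* when the Adversary supplies the initial point and a domain of diameter $D$. Formula (2) for constant parameters is their Lemma 3.2. Their lower bound aims the gradients at successive corners of a box in $\mathbb R^T$, and we borrow this device. It needs the span restriction, and they observe that a Player who leaves the span can do better. Our lower bounds hold against all strategies, on a given domain, and need at most two dimensions. Their value is nondecreasing in $D$, so the reflection law has no counterpart in their model.

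The one-dimensional lower bound in Section 6.3 proceeds in epochs, in the spirit of Hazan and Kale [5]. To our knowledge, the reflection law, the role of the core and the exact negative rate are new.

## 4 The Game on a Small Ball

### 4.1 The Minimax Analysis

**Theorem 4.1.** *Let $n\ge2$ and $R>0$, and suppose that $3\sigma_tR\le2G_t$ for all $t$. Then*
$$V_T(B_R)=v_T(R).$$
*If $\lambda$ attains (2) for $r=R$, it is optimal for the Player to take $x_t$ minimizing $\sum_{s<t}f_s(z)+\frac\lambda2\|z\|^2$ over $B_R$.*

The proof uses a one-round lemma for each side. The Player's lemma adapts the calculation behind [1, Lemma 5.1]. We keep its last term, which later sections will exploit.

**Lemma 4.1.** *Let $F(z)$ be an affine function minus $\frac h2\|z\|^2$, with $h\ge0$, and let $m$ maximize $F$ over a convex set $K$. Suppose that $h+\sigma>0$, $\|g\|\le G$ and $\|x-m\|=d$. Then for all $z\in K$,*
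$$F(z)+g\cdot(x-z)-\tfrac\sigma2\|x-z\|^2\le F(m)+\frac{G^2}{2(h+\sigma)}+\frac{h}{h+\sigma}\Big(Gd-\frac\sigma2d^2\Big).$$

*Proof.* Write $w=z-m$ and $\Delta=x-m$. Optimality of $m$ gives $F(z)\le F(m)-\frac h2\|w\|^2$. So the left side exceeds $F(m)$ by at most
$$g\cdot\Delta-\tfrac\sigma2d^2+w\cdot(\sigma\Delta-g)-\tfrac{h+\sigma}2\|w\|^2 .$$
The maximum of this expression over all $w$ is
$$\frac{\|g\|^2}{2(h+\sigma)}+\frac h{h+\sigma}\Big(g\cdot\Delta-\frac\sigma2d^2\Big).\qquad\square$$

The Adversary keeps track of the best comparator on a sphere. Define $M_t(a)=\max_{\|z\|=a}Q_t(z)$.

**Lemma 4.2.** *Let $n\ge2$ and $\eta>0$, and let $m$ attain $M_{t-1}(a)$. For every $x_t$ there is a point $z$ with $\|z-m\|=\eta$ and $\|z\|^2=a^2+\eta^2$ that has the following property. If*
$$\sigma_t(\|x_t-z\|+\eta)\le2G_t, \tag{4}$$
*then aiming at $z$ gives*
$$M_t\big(\sqrt{a^2+\eta^2}\big)\ge M_{t-1}(a)+G_t\eta-\tfrac{\sigma_{1:t}}2\eta^2. \tag{5}$$

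*Proof.* By (1), the vectors $m$ and $S_{t-1}$ are linearly dependent. Take a unit vector $e$ orthogonal to both, with its sign chosen so that $e\cdot x_t\le0$, and put $z=m+\eta e$. Then
$$Q_{t-1}(z)=M_{t-1}(a)-\tfrac{\sigma_{1:t-1}}2\eta^2,\qquad u:=\|x_t-z\|\ge e\cdot(z-x_t)\ge\eta .$$
Aiming at $z$ adds
$$G_tu-\tfrac{\sigma_t}2u^2=G_t\eta-\tfrac{\sigma_t}2\eta^2+(u-\eta)\big(G_t-\tfrac{\sigma_t}2(u+\eta)\big),$$
and the last product is nonnegative by (4). $\square$

*Proof of Theorem 4.1.* For the stated strategy, apply Lemma 4.1 with $K=B_R$, $h=\lambda+\sigma_{1:t-1}$ and $d=0$. The quantity $\max_{B_R}(Q_t-\frac\lambda2\|\cdot\|^2)$ starts at zero and grows by at most $G_t^2/(2(\lambda+\sigma_{1:t}))$ on round $t$. The regret exceeds its final value by at most $\lambda R^2/2$, so it is at most $v_T(R)$.

Conversely, take the maximizer $\eta$ of Lemma 2.1 and put $a_t^2=\sum_{s\le t}\eta_s^2\le R^2$. On round $t$ the Adversary uses Lemma 4.2 with radius $a_{t-1}$ and step $\eta_t$. Condition (4) holds because $\|x_t-z\|+\eta_t\le3R$. Summing (5) gives $M_T(a_T)\ge v_T(R)$. $\square$

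### 4.2 Globally Bounded Gradients

The theorem also describes the passage from $\sqrt T$ to $\log T$ under the more familiar global constraint. Let $V_T^{\rm Lip}$ be the value on $B_R$ when the losses are differentiable and $\sigma$-strongly convex, with gradient bounded by $G$ on the whole ball.

**Corollary 4.1.** *If $n\ge2$ and $0<\sigma R\le G/4$, then*
$$(1-2\sigma R/G)^2\,v_T(R)\le V_T^{\rm Lip}\le v_T(R).$$
*In particular, if $T\to\infty$ and $\sigma R\sqrt T/G\to s<\infty$, then $\sigma V_T^{\rm Lip}/G^2\to\Psi(s)$.*

*Proof.* The upper bound holds because the Adversary has been restricted. Put $\theta=1-2\sigma R/G\ge\frac12$. Quadratic losses with $\|g_t\|\le\theta G$ satisfy the global constraint, and Theorem 4.1 applies to them. Substituting $\theta\eta$ in Definition 2.2 shows that they force regret at least $\theta^2v_T(R)$. The limit follows from (3). $\square$

## 5 The Game on a Large Ball

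From here on we consider the unit game. Theorem 4.1 suggests that the value should keep rising with $R$ until it reaches the harmonic sum of [1]. Instead it turns around at $R=1$.

**Theorem 5.1 (Reflection law).** *Let $n\ge2$, $0<R<2$ and $\rho=\min\{R,2-R\}$. For every $T$,*
$$v_T(\rho)-\frac1{\sqrt T}\ \le\ V_T(B_R)\ \le\ v_T(\rho)+\frac6{\sqrt T}.$$
*If $R\le1-\frac1{2T}$, then $V_T(B_R)=v_T(R)$ exactly.*

For instance, the balls of radii $s/\sqrt T$ and $2-s/\sqrt T$ both have limiting value $\Psi(s)$. Follow the Leader is far from optimal on the second. Started at the origin and given unit gradients orthogonal to its plays, it stays within radius $\pi/\sqrt6$ and has regret $\sum_t1/(2t)$.

We prove the theorem by giving a strategy for each side.

### 5.1 The Adversary's Strategy

When the Player moves far away, condition (4) can fail. The Adversary then keeps its current comparator and postpones all its remaining steps by one round. The regret collected on such a round pays for the delay.

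**Lemma 5.1.** *If $n\ge2$, $0<r\le R$ and $R+r\le2-1/T$, then $V_T(B_R)\ge v_T(r)$.*

*Proof.* Let $\eta_i=1/(\lambda+i)\le1/i$ attain $v_T(r)$, and put $a_j^2=\sum_{i\le j}\eta_i^2\le r^2$. On each round the Adversary either *advances* or *waits*. If it has advanced $j$ times in the first $t$ rounds, set
$$\Phi_t=M_t(a_j)+\sum_{i=1}^{T-t}\Big(\eta_{j+i}-\frac{t+i}{2}\eta_{j+i}^2\Big).$$
Then $\Phi_0=v_T(r)$, and $\Phi_T$ is at most the regret. It suffices to keep $\Phi$ from decreasing.

Consider round $t$, with $j$ earlier advances. Write $a=a_j$ and $\eta=\eta_{j+1}$. Let $m$ attain $M_{t-1}(a)$, and put $d=\|x_t-m\|$. An advance removes exactly the term $\eta-\frac t2\eta^2$ from the sum, so (5) is all that an advance requires. There are three cases.

*Case 1: $t=1$.* The Adversary advances. Here $m=0$, $d\le2$ and $\eta\le1$. The distances from $x_1$ to points of the sphere of radius $\eta$ fill the interval $[\,|d-\eta|,\,d+\eta\,]$. This interval contains $u=\max\{\eta,d-\eta\}$, which lies in $[\eta,2-\eta]$. Aiming at a point of the sphere at distance $u$ gives $M_1(\eta)\ge\chi(u)\ge\chi(\eta)$, which is (5).

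*Case 2: $t\ge2$ and $d\le1$.* The Adversary advances using Lemma 4.2. Since $j\ge1$, we have $\eta\le\frac12$. Thus $\|x_t-z\|+\eta\le d+2\eta\le2$, and (4) holds.

*Case 3: $t\ge2$ and $d>1$.* The Adversary waits and aims at $m$. The function $\chi$ decreases on $[1,\infty)$ and $d\le R+a$, so
$$M_t(a)\ge M_{t-1}(a)+\chi(R+a).$$
With $N=j+T-t+1\le T$, the sum in $\Phi$ decreases by
$$\Big(\eta_N-\frac T2\eta_N^2\Big)+\frac12\sum_{i=1}^{T-t}\eta_{j+i}^2\ \le\ \frac1{2T}+\frac{r^2-a^2}2 .$$
Using $a\le r\le R$ and $R+a>1$, we obtain
$$\chi(R+a)-\frac{r^2-a^2}{2}\ \ge\ \frac{R+a}2\big((2-R-a)-(r-a)\big)=\frac{(R+a)(2-R-r)}2\ \ge\ \frac1{2T}.$$
So $\Phi_t\ge\Phi_{t-1}$ in this case too. $\square$

### 5.2 The Player's Strategy

In the unit game, the last term of Lemma 4.1 vanishes at $d=2$ as well as at $d=0$. If the leader sits on the boundary of the core, the Player can therefore jump to the opposite side of the domain at no extra cost. The jump pulls the unconstrained leader back toward the core, so that comparators outside the core never become competitive.

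**Lemma 5.2.** *If $1\le R<2$ and $\rho=2-R$, then $V_T(B_R)\le v_T(\rho)+6/\sqrt T$.*

*Proof.* Let $\lambda$ attain (2) for $r=\rho$. Put $k=\lceil\sqrt T\rceil\le T$, so that $\lambda\rho\le k$. The Player uses the regularization weight $\mu=\lambda$ for the first $T-k$ rounds and then switches to $\mu=0$. After $t$ rounds, define
$$h=\mu+t,\qquad P=\max_{z\in B_\rho}\Big(Q_t(z)-\frac\mu2\|z\|^2\Big),\qquad E=\|S_t\|-\rho h .$$
Initially $P=E=0$. The strategy is
$$x_{t+1}=\begin{cases}S_t/h&\text{if }E\le0,\\[2pt]-R\,S_t/\|S_t\|&\text{if }E>0,\end{cases}$$
where $x_1=0$ even if $h=0$.

In the first case, $x_{t+1}$ attains $P$. In the second, $P$ is attained at $\rho S_t/\|S_t\|$, which is at distance $R+\rho=2$ from $x_{t+1}$. In both cases, Lemma 4.1 with $K=B_\rho$ shows that the round increases $P$ by at most $1/(2(h+1))$. The switch of $\mu$ increases $P$ by at most $\lambda\rho^2/2$. At the end of the game, therefore,
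$$P\le v_T(\rho)+\sum_{t=T-k+1}^T\frac1{2t}\le v_T(\rho)+\frac{3}{2\sqrt T}.$$
Here we used $k/(T-k+1)\le3/\sqrt T$. This follows from $k<\sqrt T+1$ when $T\ge4$, and by inspection when $T\le3$.

Next we follow $E$. Let $E'$ denote its value after the round.

- If $E\le0$, then $S_{t+1}=(h+1)x_{t+1}-g_{t+1}$ with $\|x_{t+1}\|\le\rho$, so $E'\le1$.
- If $E>0$ and $\|S_t\|\ge R$, then $\|S_{t+1}\|\le\|S_t\|-R+1$, so $E'\le E-R+1-\rho=E-1$.
- If $E>0$ and $\|S_t\|<R$, then $E'\le\|S_{t+1}\|\le R+1\le3$.

Thus $E'\le\max\{E-1,3\}$, and $E\le3$ until the switch. The switch raises $E$ by $\lambda\rho\le k$, and the last $k$ rounds restore $E\le3$.

Finally, by (1), the maximum of $Q_T$ over all of $\mathbb R^n$ equals $P+\max\{E,0\}^2/(2T)$. This is at most $P+9/(2T)\le v_T(\rho)+6/\sqrt T$. $\square$

*Proof of Theorem 5.1.* The upper bound $V_T(B_R)\le v_T(R)$ in Theorem 4.1 used no restriction on $R$. It covers $R\le1$, and Lemma 5.2 covers $R\ge1$.

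If $\rho>1/T$, the lower bound follows from Lemma 5.1 with $r=\rho-1/T$ and the Lipschitz property of $v_T$. If $\rho\le1/T$, aiming at the origin on every round gives $V_T(B_R)\ge0\ge v_T(\rho)-1/\sqrt T$.

When $R\le1-\frac1{2T}$, Lemma 5.1 applies with $r=R$, which gives equality. $\square$

## 6 General Domains

The number $\min\{R,2-R\}$ in Theorem 5.1 is the radius of the core. We now show that the core governs the unit game on every domain, in every dimension $n\ge1$.

**Theorem 6.1.** *If $X$ has radius $R\ge2$, then*
$$0\le V_T(X)-T\chi(R)\le\frac{R(R-1)}2\min\Big\{1,\frac nT\Big\}.$$
*If in addition $X$ is centrally symmetric and $T$ is even, then $V_T(X)=T\chi(R)$.*

**Theorem 6.2.** *If $X$ has radius at most 2 and its core has radius $\rho$, then for every $T$,*
$$-5\ \le\ V_T(X)-\tfrac12\log(1+\rho^2T)\ \le\ 2 .$$

As an example, let $X$ be the filled ellipse with semi-axes $R\in[\sqrt2,2]$ and 1. The ends of the long axis give $\omega(z)^2\ge R^2+\|z\|^2$. On the short axis,
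$$\omega((0,y))^2=\max_{|s|\le1}\big(R^2-(R^2-1)s^2-2sy+y^2\big)\le R^2+2y^2 .$$
Hence $(4-R^2)/2\le\rho^2\le4-R^2$. At $R=2-T^{-1/2}$ the ellipse has value $\frac14\log T+O(1)$, while the disc that contains it has value tending to $\Psi(1)\approx0.79$.

### 6.1 Negative Regret

*Proof of Theorem 6.1.* Place the center of $X$ at the origin. Since $\chi$ is concave and $\chi(0)=0\ge\chi(R)$, aiming at the origin earns at least $\chi(R)$ on every round. This is the lower bound.

For the upper bound, the Player uses only points of norm $R$. For all $u\ge0$ and all $z$,
$$\chi(u)\le\frac R2-\frac{R-1}{2R}u^2,\qquad \sum_t\|x_t-z\|^2\ge TR^2-\frac1T\Big\|\sum_tx_t\Big\|^2 .$$
Consequently
$$Q_T(z)\le T\chi(R)+\frac{R-1}{2RT}\Big\|\sum_tx_t\Big\|^2. \tag{6}$$
If $X$ is symmetric and $T$ is even, alternating between two antipodal points makes the sum zero.

In general, write $0=\sum_ip_iu_i$ as a convex combination of at most $n+1$ points of $X$ of norm $R$. Take $\lfloor Tp_i\rfloor$ copies of each $u_i$. This leaves $q\le\min\{T,n\}$ points to choose. Draw them independently, with probabilities proportional to the fractional parts of the numbers $Tp_i$. The sum of all $T$ points has mean zero and second moment at most $qR^2$. So some fixed sequence has $\|\sum_tx_t\|^2\le qR^2$, and (6) completes the proof. $\square$

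### 6.2 The Upper Bound

Assume now that the core is nonempty, with center $c$ and radius $\rho$. For $0\le\theta\le1$,

$$\omega\big((1-\theta)y+\theta z\big)^2\le(1-\theta)\,\omega(y)^2+\theta\,\omega(z)^2-\theta(1-\theta)\|y-z\|^2, \tag{7}$$

because each function $\|x-\cdot\|^2$ satisfies this relation with equality.

**Lemma 6.1.** *If $z\in X$ and $D=\|z-c\|>\rho$, then $\chi(\omega(z))\le-\frac14D(D-\rho)$.*

*Proof.* For $\rho/D<\theta\le1$, the point $(1-\theta)c+\theta z$ lies in $X$ but outside the core, so $\omega>2$ there. Since $\omega(c)\le2$, inequality (7) gives $\omega(z)^2-4>(1-\theta)D^2$. Letting $\theta\downarrow\rho/D$ yields $\omega(z)^2-4\ge D(D-\rho)$. Finally, for $\omega\ge2$,
$$-\chi(\omega)=\frac{\omega}{2(\omega+2)}(\omega^2-4)\ge\frac{\omega^2-4}4.\qquad\square$$

The Player now removes the regularizer gradually. When the leader is far from the core, a jump pays for the removal.

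**Lemma 6.2.** *For $0<\kappa\le\frac18$,*
$$V_T(X)\le\frac{\kappa T\rho^2}2+\sum_{t=1}^T\frac1{2(t+\kappa(T-t))}.$$

*Proof.* Define
$$P_t=\max_{z\in X}\Big(Q_t(z)-\frac{\kappa(T-t)}2\|z-c\|^2\Big),\qquad F_t(z)=Q_{t-1}(z)-\frac{\kappa(T-t)}2\|z-c\|^2 .$$
Then $P_0=0$ and $P_T$ is the regret. Let $m_t$ maximize $F_t$ over $X$, with $m_1=c$, and write $D=\|m_t-c\|$. If $D\le\rho$, the Player chooses $x_t=m_t$. Otherwise it chooses a point of $X$ farthest from $m_t$.

We have $F_t(m_t)\le P_{t-1}+\kappa D^2/2$. Lemma 4.1 with $h=t-1+\kappa(T-t)$ therefore gives
$$P_t-P_{t-1}\le\frac1{2(h+1)}+\frac\kappa2D^2+\frac h{h+1}\chi(\|x_t-m_t\|).$$
We claim that the last two terms total at most $\kappa\rho^2/2$. This is clear when $D\le\rho$. When $D>\rho$, we have $t\ge2$ and $h\ge1$, so Lemma 6.1 bounds the last term by $-\frac18D(D-\rho)$. The claim follows because $\frac\kappa2(D^2-\rho^2)\le\kappa D(D-\rho)$. Summing over $t$ proves the lemma. $\square$

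*Proof of the upper bound in Theorem 6.2.* Comparison with an integral gives
$$\sum_{t=1}^T\frac1{\kappa T+(1-\kappa)t}\le\frac{\log(1/\kappa)}{1-\kappa}\le1+\log\frac1\kappa .$$
Take $\kappa=1/(8(1+\rho^2T))$. The bound of Lemma 6.2 then exceeds $\frac12\log(1+\rho^2T)$ by at most $\frac1{16}+\frac12+\frac12\log8<2$. $\square$

Lemma 6.2 also shows that in low dimensions no domain is as hard as the restricted game of [1].

**Corollary 6.1.** *There are $\delta>0$ and $T_0$ such that $V_T(X)\le\sum_{t\le T}\frac1{2t}-\delta$ for all $T\ge T_0$ and all $X\subset\mathbb R^4$.*

*Proof.* If the core is empty and $T\ge2$, Theorem 6.1 gives $V_T(X)\le R(3-R)/2\le1$. Otherwise the core has diameter at most 2. By Jung's theorem, a set of diameter $d$ in $\mathbb R^n$ has squared radius at most $d^2n/(2n+2)$. Hence $\rho^2\le8/5$.

For fixed $\lambda>0$, Lemma 6.2 with $\kappa=\lambda/T$ gives, uniformly in $X$,
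$$V_T(X)-\sum_{t\le T}\frac1{2t}\le\frac\lambda2\Big(\frac85-\sum_{t\ge1}\frac1{t(t+\lambda)}\Big)+o(1).$$
The bracket is negative for small $\lambda$, since $8/5<\pi^2/6$. $\square$

### 6.3 The Randomized Lower Bound

For the lower bound we use only a segment inside the core, along which the Adversary moves its comparator at random.

**Lemma 6.3.** *Fix $m_0\in X$ and a unit vector $e$. Let $m_t=m_{t-1}+\epsilon_t\eta_te$, where the $\epsilon_t$ are independent uniform signs and $\eta_t\in[0,1]$ is determined by the earlier signs. Suppose that always $m_t\in X$ and $\omega(m_{t-1})\le2-\eta_t$. Then*
$$V_T(X)\ge\mathbb E\sum_{t=1}^T\Big(\eta_t-\frac{t+1}2\eta_t^2\Big).$$

*Proof.* Fix any strategy of the Player. On round $t$ the Adversary draws $\epsilon_t$ and aims at $m_t$. Put $d_t=\|x_t-m_{t-1}\|$. Since $(m_t)$ is a martingale,
$$\mathbb E\,Q_T(m_T)=\mathbb E\sum_t\Big(\|x_t-m_t\|-\frac{d_t^2}2-\frac12\sum_{s\ge t}\eta_s^2\Big).$$
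By the triangle inequality, the average of $\|x_t-m_t\|$ over $\epsilon_t$ is at least $\max\{d_t,\eta_t\}$. Moreover,
$$\max\{d_t,\eta_t\}-d_t^2/2\ge\chi(\eta_t),$$
both when $d_t\le\eta_t$ and when $\eta_t\le d_t\le2-\eta_t$. Substituting and collecting the terms in $\eta_t^2$ gives the claim. $\square$

It remains to keep the walk inside the core while taking $\eta_t=1/t$ on most rounds.

*Proof of the lower bound in Theorem 6.2.* Aiming at a fixed point of the core shows that $V_T(X)\ge0$. So we may assume that $\rho>0$.

The core contains a segment with endpoints $m_0\pm\ell e$, where $\ell=\rho/2\le1$. Put $N=\lceil64/\ell^2\rceil$. By (7), for $|s|\le\ell/2$,
$$\omega(m_0+se)\le\sqrt{4-\tfrac34\ell^2}\le2-\tfrac3{16}\ell^2\le2-\tfrac1N. \tag{8}$$

Set $\eta_t=0$ for $t\le N$. For $k\ge0$, let epoch $k$ consist of the rounds $16^kN<t\le16^{k+1}N$, and put $b_k=2^{-k}\ell/8$. In epoch $k$, take $\eta_t=1/t$ until the walk is at distance at least $b_k$ from where it began the epoch. From then on take $\eta_t=0$ until the epoch ends.

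Each step in epoch $k$ is at most $b_k$, so the displacement within that epoch never exceeds $2b_k$. Since $\sum_k2b_k=\ell/2$, inequality (8) shows that Lemma 6.3 applies.

By Kolmogorov's inequality, the walk is stopped in epoch $k$ with probability at most
$$b_k^{-2}\sum_{t>16^kN}t^{-2}\le\frac{64\cdot4^k}{\ell^2\,16^kN}\le4^{-k}.$$
A round with $\eta_t=1/t$ contributes $\frac1{2t}-\frac1{2t^2}$, and the sum of $\frac1{2t}$ over one epoch is at most $\frac12\log16$. Therefore
$$V_T(X)\ge\frac12\log\frac T{N+1}-\frac1{2N}-\frac23\log16\ \ge\ \frac12\log(\rho^2T)-4.65,$$
where we used $N\ge64$ and $N+1\le264/\rho^2$. The first inequality is trivial when $T\le N$. Combining this with $V_T(X)\ge0$ gives
$$\tfrac12\log(1+\rho^2T)\le\tfrac12\log2+\max\{0,\tfrac12\log(\rho^2T)\}\le V_T(X)+5.\qquad\square$$

## A Appendix

*Proof of Lemma 2.1.* For feasible $\eta$ and admissible $\lambda$, add $\frac\lambda2(r^2-\|\eta\|^2)\ge0$ to the objective of Definition 2.2, then maximize in each coordinate separately. This bounds $v_T(r)$ by the expression in (2).

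That expression tends to infinity as $\lambda\to\infty$. It also does so at the left end of the admissible range, unless that end is the admissible point $\lambda=0$. Hence a minimizer exists. With $\eta_t=G_t/(\lambda+\sigma_{1:t})$, the derivative at the minimizer is $\frac12(r^2-\|\eta\|^2)$. It is nonnegative, and it vanishes if $\lambda>0$. So $\eta$ is feasible and $\lambda(r^2-\|\eta\|^2)=0$, which gives equality in (2).

Now consider the unit game. If $\lambda>0$, then $r^2=\sum_t(\lambda+t)^{-2}\le T/\lambda^2$, so $\lambda r\le\sqrt T$. The Cauchy–Schwarz inequality gives $v_T(r)\le r\sqrt T$. The objective is concave and vanishes at the origin, so $v_T(r')\ge(r'/r)\,v_T(r)$ for $r'\le r$. Hence
$$0\le v_T(r)-v_T(r')\le(r-r')\sqrt T .$$

Finally, differentiation shows that
$$\Psi(s)=\min_{\mu>0}\Big\{\frac{\mu s^2}2+\frac12\log\Big(1+\frac1\mu\Big)\Big\},$$
with the minimum attained where $\mu(1+\mu)=s^{-2}$. Together with (2) and the integral bounds
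$$\log\Big(1+\frac T{\lambda+1}\Big)\le\sum_{t=1}^T\frac1{\lambda+t}\le\log\Big(1+\frac T\lambda\Big),$$
this gives (3). $\square$
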